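\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,array}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lap}{\triangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tS}{\widetilde{\mathcal S}}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\Ra}{\mathrm{Ra}}

\title{Fredholm Backstepping of the Linearized\\ Rayleigh--B\'enard Layer by Shooting}
\author{Claude}
\date{Autonomous unpublished manuscript}

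\begin{document}
\maketitle

\begin{abstract}
Krstic and Lavretsky proved that the linearized, two-dimensional, horizontally periodic Rayleigh--B\'enard layer can be stabilized at any rate, for all Rayleigh and Prandtl numbers, through three inputs at the upper plate. At each actuated wavenumber a Fredholm transformation carries their closed loop to uncoupled, shifted Stokes and heat equations, up to a small displacement of finitely many poles. We give a short proof. The closed-loop eigenvectors are found by integrating an ordinary differential equation upward from the lower plate. One variation-of-constants estimate makes them quadratically close to an orthonormal basis, and finitely many rank-one corrections make them a basis. The argument needs no eigenvalue gaps, clusters or pre-feedback, and it displaces no pole: the target is reached exactly whenever the shifts keep its spectrum simple. The resulting gains are new. An appendix proves the theorem for the original gains too, with the original conditions on the shifts and the original displacement.
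\end{abstract}

\section{Introduction}

\subsection{Problem}

A fluid at rest between two plates becomes unstable when the lower plate is hot enough \cite{Rayleigh}. At each horizontal wavenumber, the linearization consists of a Stokes equation and a heat equation that drive each other. Krstic and Lavretsky \cite[Theorems~1 and~3]{KL} showed that feedback at the upper plate can remove this coupling, up to a Fredholm change of variables, and shift both spectra as far left as desired.

Their proof expands the closed-loop eigenvectors in the eigenvectors of the plant. The expansion has small denominators, because Stokes and heat eigenvalues come close infinitely often. The proof controls them by grouping the spectrum into clusters, estimating spectral projections and wall coefficients on each cluster, placing the lowest poles beforehand, and deforming finitely many others.

The small denominators come from prescribing the inputs and solving a two-point boundary value problem for the state. We prescribe data at the lower plate only, solve an initial value problem in the vertical variable, and read the inputs off at the upper plate. An initial value problem is solvable at every frequency, so it has no resonances to avoid.

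\subsection{Literature}

Fredholm backstepping goes back to \cite{SGK} and to Coron and L\"u \cite{CL14,CL15}. General results under spectral gap conditions are in \cite{HL,GHMXZ}. With several inputs, \cite{NSF,BKS} use a pre-feedback to reduce the design to one Fredholm input, and \cite{KM} treats two nearly colliding families by spectral pairs and a Schur complement.

The closest work is \cite{KL}. From it we take the model, the state space, the target, the plan of prescribing eigenvectors quadratically close to the uncoupled ones, and the final assembly of the wavenumbers. We use none of its lemmas.

Our other ingredients also have precedents. Moore \cite{Moore} described the subspace in which a closed-loop eigenvector of a finite-dimensional plant may be chosen. Kautsky, Nichols and Van Dooren \cite{KNV} update eigenvectors one at a time within these subspaces. Deducing invertibility from a finite-dimensional invariant defect space, which would contradict the Hautus test \cite{Hautus}, is the strategy of \cite{CL14,CL15}. Our high-frequency bound is the standard initial value estimate of Sturm--Liouville theory \cite[Ch.~1]{PT}.

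\subsection{Contributions}

\begin{itemize}
\item\emph{A short proof, with an exact target.} Theorems~\ref{thm:phys} and~\ref{thm:main} give the stabilization, the semigroup, the $L^2$ gains, the Fredholm transformation and the closed-loop spectrum of \cite{KL}. No pole is displaced. Of the three conditions on the shifts in \cite{KL}, we keep only the one that makes the target spectrum simple.
\item\emph{One initial value problem does the analysis.} Lemma~\ref{lem:shoot} supplies both controllability and the high-frequency bound. The design at an actuated wavenumber uses no eigenvalue, eigenvector or wall coefficient of the coupled plant.
\item\emph{Invertibility comes from correcting eigenvectors.} If the transformation is singular, changing one eigenvector lowers its defect by one (Proposition~\ref{prop:exchange}).
\end{itemize}

The theorems of \cite{KL} are stated for particular tabulated gains. Theorem~\ref{thm:KL}, in the Appendix, covers those gains. It has to discuss clusters, because the gains are defined through them, but nothing else in the paper depends on it.

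\section{The layer and its three inputs}\label{sec:model}

Write $p\coloneqq\Pra>0$ and let $\Ra>0$. On $0<y<1$, with all fields $L$-periodic in $x$, the Boussinesq equations linearized at the conductive state are
\begin{equation}\label{eq:lin}
\begin{aligned}
u_t&=-\varpi_x+p\Delta u,& u_x+v_y&=0,\\
v_t&=-\varpi_y+p\Delta v+p\Ra\,\theta,\quad& \theta_t&=\Delta\theta+v,
\end{aligned}
\end{equation}
where $\varpi$ is the pressure. We have $(v,u,\theta)=0$ at $y=0$ and $(v,u,\theta)=(V_c,U_c,T_c)$ at $y=1$.

Fix a wavenumber $\alpha=\alpha_m\coloneqq2\pi m/L>0$ and put
\[
\Lap\coloneqq\partial_{yy}-\alpha^2,\qquad w\coloneqq p\Ra\,\alpha^2 .
\]
Let $V$ be the Fourier coefficient of $v$, and keep the other letters for the other coefficients. Then $V_y=-i\alpha u$, and eliminating the pressure gives
\begin{equation}\label{eq:plant}
\begin{gathered}
\Lap V_t=p\Lap^2V-w\theta,\qquad \theta_t=\Lap\theta+V,\\
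V(0)=V_y(0)=\theta(0)=0,\\
\big(V(1),\ iV_y(1)/\alpha,\ \theta(1)\big)=(V_c,U_c,T_c).
\end{gathered}
\end{equation}

\begin{definition}[Spaces and operators]\label{def:ops}
Let $\hat\cX\coloneqq\{(V,\theta)\in H^1\times L^2:V(0)=0\}$, over $(0,1)$, with
\[
\|(V,\theta)\|^2\coloneqq\int_0^1\big(|V'|^2+\alpha^2|V|^2+w|\theta|^2\big)\,\dd y
\]
and the corresponding inner product $\ip\cdot\cdot$. Let $P$ be the orthogonal projection onto $\cX\coloneqq H^1_0\times L^2$. On
\[
\cZ\coloneqq\{(V,\theta)\in H^3\times H^2:V(0)=V'(0)=\theta(0)=0\}
\]
define the bounded maps $\cL:\cZ\to\cX$ and $\Gamma:\cZ\to\C^3$ by
\begin{align*}
\cL(V,\theta)&\coloneqq\big(\Lap^{-1}(p\Lap^2V-w\theta),\ \Lap\theta+V\big),\\
\Gamma(V,\theta)&\coloneqq\big(V(1),\ iV'(1)/\alpha,\ \theta(1)\big),
\end{align*}
where $\Lap^{-1}:H^{-1}\to H^1_0$ is the Dirichlet inverse. The uncontrolled operator is $\cA\coloneqq\cL|_{\ker\Gamma}=\cS+\cK$, with
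\begin{align*}
\cS(V,\theta)&\coloneqq(p\Lap^{-1}\Lap^2V,\ \Lap\theta),\\
\cK(V,\theta)&\coloneqq(-w\Lap^{-1}\theta,\ V).
\end{align*}
\end{definition}

Let $h(y)\coloneqq\sinh\alpha y/\sinh\alpha$. Since $\Lap h=0$, the state $(h,0)$ is orthogonal to $\cX$, its squared norm is $\alpha\coth\alpha$, and
\[
P(V,\theta)=(V-V(1)h,\theta)=(\Lap^{-1}\Lap V,\theta).
\]
Thus, with $X=(V,\theta)$, the plant \eqref{eq:plant} reads
\begin{equation}\label{eq:abstract}
P\dot X=\cL X,\qquad\Gamma X=(V_c,U_c,T_c).
\end{equation}
The map $P$ is injective on $\cZ$, because $h'(0)\ne0$. The map $\Gamma$ is onto, and $\ker\Gamma$ is dense in $\cX$. Finally,
\begin{equation}\label{eq:energy}
\alpha^{-2}\|X\|^2=\int_0^1\big(|u|^2+|V|^2+p\Ra\,|\theta|^2\big)\,\dd y .
\end{equation}
Converting a decay estimate from \eqref{eq:energy} to the unweighted energy $\mathcal E\coloneqq\int(|u|^2+|V|^2+|\theta|^2)$ therefore costs the factor $\chi\coloneqq\max(1,p\Ra)/\min(1,p\Ra)$.

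\section{Controller and main result}\label{sec:main}

\subsection{Target and gains}

The operator $\cS$ has the Stokes eigenvalues $\lambda^S_n$ and the heat eigenvalues $\lambda^\theta_n=-(n^2\pi^2+\alpha^2)$; see Lemma~\ref{lem:S}. List them together as $\varsigma_1\ge\varsigma_2\ge\cdots$, with a real orthonormal eigenbasis $(e_k)$ of $\cX$. Each $e_k$ is either a velocity mode, and then $i(k)=1$, or a temperature mode, and then $i(k)=2$.

Given a rate $\omega>0$, choose shifts with
\begin{equation}\label{eq:shifts}
q_1,q_2\ge\omega,\qquad q_1-q_2\ne\lambda^S_n-\lambda^\theta_l\quad(n,l\ge1).
\end{equation}
The second condition excludes countably many values of $q_1-q_2$. The target poles and the target operator are
\[
\nu_k\coloneqq\varsigma_k-q_{i(k)},\qquad \tS e_k\coloneqq\nu_ke_k .
\]
The equation $\dot Y=\tS Y$ is the uncoupled system
\begin{equation}\label{eq:target}
\begin{gathered}
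\Lap Y_{1,t}=p\Lap^2Y_1-q_1\Lap Y_1,\qquad Y_{2,t}=\Lap Y_2-q_2Y_2,\\
Y_1=Y_{1,y}=Y_2=0\quad\text{at }y=0,1 .
\end{gathered}
\end{equation}

For $s\in\C$ and $f=(f_1,f_2)\in\cX$, consider the ordinary differential system
\begin{equation}\label{eq:ode}
\begin{gathered}
p\Lap V=sV-\phi-f_1,\qquad\Lap\phi=-w\theta,\\
\Lap\theta=s\theta-V-f_2 .
\end{gathered}
\end{equation}
Let $Q_sf\coloneqq(V,\theta)$ be the solution for which $V,\phi,\theta$ and their first derivatives all vanish at $y=0$. Put
\[
\cN_s\coloneqq\{X\in\cZ:\cL X=sPX\}.
\]
Table~\ref{tab:gains} builds from these a bounded gain $K:\cX\to\C^3$, whose first row we call $K_V$. The feedback is $\Gamma X=KPX$. The closed loop has the state space and the domain
\begin{align*}
\cX_K&\coloneqq\{X\in\hat\cX:V(1)=K_VPX\},\\
\cZ_K&\coloneqq\{X\in\cZ:\Gamma X=KPX\}.
\end{align*}

\begin{table}[t]
\caption{The gain at one actuated wavenumber.}\label{tab:gains}
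\centering
{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}r@{\hspace{0.7em}}p{\dimexpr\columnwidth-1.9em\relax}@{}}
\toprule
1&\emph{Shooting.} For every $k$ put $\Psi_k\coloneqq e_k+Q_{\nu_k}(q_{i(k)}+\cK)e_k$. Define $R$ on $\cX$ by $Re_k\coloneqq P\Psi_k$.\\
2&\emph{Correction.} While $\ker R\ne\{0\}$: take $z\in\ker R$ and $k$ with $\ip z{e_k}\ne0$, take $N\in\cN_{\nu_k}$ with $PN\notin\ran R$, replace $\Psi_k$ by $\Psi_k+N$, and update $R$.\\
3&\emph{Gain.} $Kx\coloneqq\sum_k\ip{R^{-1}x}{e_k}\,\Gamma\Psi_k$.\\
\bottomrule
\end{tabular}}
\end{table}

The horizontal means $\bar u,\bar\theta$ are controlled as in \cite{KL}:
\begin{equation}\label{eq:mean}
\begin{gathered}
\bar T_c=\int_0^1\ell_{q_0}(1,\eta)\bar\theta\,\dd\eta,\quad
\bar U_c=\int_0^1\ell_{q_u/p}(1,\eta)\bar u\,\dd\eta,\\
\ell_a(y,\eta)\coloneqq-a\eta\,\frac{I_1\big(\sqrt{a(y^2-\eta^2)}\big)}{\sqrt{a(y^2-\eta^2)}} .
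\end{gathered}
\end{equation}
Here $I_1$ is the modified Bessel function, $q_0\ge\max(0,\omega-\pi^2)$ and $q_u\ge\max(0,\omega-p\pi^2)$. The mean of $V_c$ is zero.

\subsection{Stabilization theorem}

Let $M\ge0$ be the least integer such that $\cA$ has no eigenvalue above $-\omega$ at any $\alpha_m$ with $m>M$. Let $\mathcal H$ be the space of real fields with mean $(\bar u,\bar\theta)\in L^2(0,1)^2$ and Fourier coefficients $X_m=\overline{X_{-m}}$, where $X_m\in\cX_K$ for $1\le m\le M$ and $X_m\in\cX$ for $m>M$, for which the squared norm
\[
\|(\bar u,\bar\theta)\|_{L^2}^2+\sum_{m\ne0}\alpha_m^{-2}\|X_m\|^2
\]
is finite.

\begin{theorem}[The linearized layer decays at any prescribed rate]\label{thm:phys}
Let $\Pra,\Ra,L,\omega>0$. Then $M$ is finite. At each $m=1,\dots,M$ use either the gain of Table~\ref{tab:gains}, with shifts \eqref{eq:shifts}, or the gain of \cite{KL}, under the conditions of Theorem~\ref{thm:KL}. Use the conjugate gain at $-m$, no input at $|m|>M$, and \eqref{eq:mean} at $m=0$. Then the inputs are real for real fields, the closed loop \eqref{eq:lin} generates an analytic semigroup on $\mathcal H$, and
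\[
\|(u,v,\theta)(t)\|_{L^2}^2\le Ce^{-2\omega t}\|(u,v,\theta)(0)\|_{L^2}^2,\qquad t\ge0 .
\]
Here $C$ is the largest of $\chi$, the constants \eqref{eq:C} of the actuated wavenumbers, and the squared condition numbers of the two Volterra transformations associated with \eqref{eq:mean}.
\end{theorem}

The proof is in Section~\ref{sec:phys}. It rests on the result for one wavenumber, Theorem~\ref{thm:main}, which closes the next section.

\section{Fredholm design by shooting}\label{sec:design}

\subsection{Plan of the section}

A state in $\cN_s$ is an eigenvector of the closed loop, with eigenvalue $s$, as soon as the feedback returns its wall values. We therefore look for one state in each $\cN_{\nu_k}$ such that these states form a basis.

\begin{definition}[Mode family]\label{def:family}
A mode family for a sequence of poles $(\nu_k)$ is a sequence $\Psi_k\in\cN_{\nu_k}$ with
\begin{equation}\label{eq:close}
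\sum_k\big(\|P\Psi_k-e_k\|^2+|\Gamma\Psi_k|^2\big)<\infty .
\end{equation}
Its operator $R$ is defined by $Re_k\coloneqq P\Psi_k$.
\end{definition}

By \eqref{eq:close}, $R-I$ is Hilbert--Schmidt. So $R$ has closed range, of finite codimension equal to $\dim\ker R$. Lemmas~\ref{lem:S} and~\ref{lem:shoot} produce a mode family, Proposition~\ref{prop:exchange} makes $R$ invertible, and Proposition~\ref{prop:loop} identifies the closed loop.

\subsection{Uncoupled spectrum and the initial value problem}

\begin{lemma}[The uncoupled eigenvalues grow at least quadratically]\label{lem:S}
The operator $\cS$ is self-adjoint with compact resolvent. The Stokes eigenvalues are simple, and $\lambda^S_n\le p\lambda^\theta_n$. The coupling $\cK$ is self-adjoint, with $\|\cK\|\le\sqrt{p\Ra}$.
\end{lemma}

\begin{proof}
The heat block is the Dirichlet Laplacian. The Stokes block, whose domain is $H^3\cap H^2_0$, is the operator in $H^1_0$ of the closed form $-p\int|\Lap V|^2$ on $H^2_0$. This gives the first claim. On the larger form domain $H^2\cap H^1_0$ the functions $\sin n\pi y$ diagonalize the form, with eigenvalues $p\lambda^\theta_n$. Hence $\lambda^S_n\le p\lambda^\theta_n$ by the min--max principle.

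A Stokes eigenvalue is therefore $-p(\sigma^2+\alpha^2)$ with $\sigma\ge\pi$. Its eigenfunctions solve $\Lap(V''+\sigma^2V)=0$ with $V(0)=V'(0)=0$, so they are combinations of
\begin{equation}\label{eq:zeta}
\zeta_1=\cosh\alpha y-\cos\sigma y,\quad
\zeta_2=\sinh\alpha y-\tfrac\alpha\sigma\sin\sigma y .
\end{equation}
Since $\zeta_1(1)>0$, the condition $V(1)=0$ leaves one dimension.

Lastly, $\ip{\cK X}{X}=2w\operatorname{Re}\int V\bar\theta$ is real, and its modulus is at most $(\sqrt w/\alpha)\|X\|^2$.
\end{proof}

\begin{lemma}[Shooting works at every frequency and is small at high frequency]\label{lem:shoot}
\leavevmode
\begin{itemize}
\item[(i)] For every $s\in\C$, the map $Q_s:\cX\to\cZ$ is a bounded right inverse of $sP-\cL$, and $\dim\cN_s=3$.
\item[(ii)] There are $C,s_0>0$ such that, for all real $s\le-s_0$ and all $f\in\cX$,
\[
\|Q_sf\|+|\Gamma Q_sf|\le C|s|^{-1/2}\|f\| .
\]
\end{itemize}
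\end{lemma}

\begin{proof}
(i) Apply $\Lap$ to the first component of $(sP-\cL)X=f$ and put $\phi\coloneqq sV-p\Lap V-f_1$. The equation becomes \eqref{eq:ode}, with $V(0)=V'(0)=\theta(0)=0$. This linear system has exactly one solution for each value of the three remaining data $\phi(0),\phi'(0),\theta'(0)$. The solution depends continuously on $f$, and it lies in $\cZ$ because $f_1\in H^1$ and $f_2\in L^2$. Since $X$ and $f$ determine $\phi$, different data give different $X$.

(ii) Put $\sigma^2=-s/p-\alpha^2$ and $\tau^2=-s-\alpha^2$. For $s_0$ large, $\sigma$ and $\tau$ are real and comparable to $|s|^{1/2}$, and
\[
V''+\sigma^2V=-(\phi+f_1)/p,\qquad\theta''+\tau^2\theta=-(V+f_2).
\]
As $\phi(0)=f_1(0)=0$, we have $V''(0)=0$. Thus $V'$ solves the differentiated equation with zero initial data. Variation of constants gives
\begin{align*}
V'(y)&=-\frac1{p\sigma}\int_0^y\sin\sigma(y-\eta)\,(\phi'+f_1')(\eta)\,\dd\eta,\\
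\theta(y)&=-\frac1\tau\int_0^y\sin\tau(y-\eta)\,(V+f_2)(\eta)\,\dd\eta,\\
\phi'(y)&=-w\int_0^y\cosh\alpha(y-\eta)\,\theta(\eta)\,\dd\eta .
\end{align*}
Let $\mu\coloneqq\|V'\|_\infty+\|\theta\|_\infty$. Since $\|V\|_\infty\le\|V'\|_\infty$, these formulas yield $\mu\le C|s|^{-1/2}(\mu+\|f\|)$. For $s_0$ large the term $\mu$ on the right is absorbed. Both $\|Q_sf\|$ and $|\Gamma Q_sf|$ are at most a constant times $\mu$.
\end{proof}

\subsection{Correction of a singular transformation}

\begin{proposition}[Changing one eigenvector lowers the defect]\label{prop:exchange}
Let $(\Psi_j)$ be a mode family for distinct poles. Suppose that $Rz=0$ and $\ip z{e_k}\ne0$. Then some $N\in\cN_{\nu_k}$ has $PN\notin\ran R$. For any such $N$, replacing $\Psi_k$ by $\Psi_k+N$ gives a mode family whose operator has a kernel of dimension $\dim\ker R-1$.
\end{proposition}

\begin{proof}
Put $\cM\coloneqq\ran R$ and $s\coloneqq\nu_k$. The relation $Rz=0$ expresses $P\Psi_k$ through the other columns, so $\cM$ is the closed span of $\{P\Psi_j\}_{j\ne k}$. The quotient $\cX/\cM$ is finite-dimensional and nonzero. We write $[x]$ for the class of $x$ in it.

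Suppose that $P\cN_s\subset\cM$. For $j\ne k$ we have $(sP-\cL)\Psi_j=(s-\nu_j)P\Psi_j$, whence
\[
Q_sP\Psi_j-\Psi_j/(s-\nu_j)\in\cN_s .
\]
So $PQ_s$ maps each such $P\Psi_j$ into $\cM$, and by continuity it maps $\cM$ into $\cM$. Let $g$ be the operator it induces on $\cX/\cM$. For every $X\in\cZ$ the state $X-Q_s(sP-\cL)X$ lies in $\cN_s$, so
\[
[PX]=g\,[(sP-\cL)X].
\]
Because $P\cZ$ is dense, the left side takes every value in $\cX/\cM$. Hence $g$ is invertible, and for every $\lambda\in\C$
\[
[(\lambda P-\cL)X]=(\lambda-s+g^{-1})[PX].
\]
Choose $\lambda$ so that $\lambda-s+g^{-1}$ is singular. Then $\lambda P-\cL$ is not onto, contrary to Lemma~\ref{lem:shoot}(i). This proves that $N$ exists.

Changing one term preserves \eqref{eq:close}. The new range is closed and contains the columns with $j\ne k$, hence $\cM$. It therefore equals $\cM\oplus\C PN$, and the codimension has dropped by one.
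\end{proof}

\subsection{Closed loop and the theorem at one wavenumber}

\begin{proposition}[An invertible mode family determines the closed loop]\label{prop:loop}
Let the poles $\nu_k\le-\omega$ be distinct and tend to $-\infty$, and let $\tS e_k\coloneqq\nu_ke_k$. Let $(\Psi_k)$ be a mode family for them with $R$ invertible. Put $T\coloneqq R^{-1}$ and $Kx\coloneqq\sum_k\ip{Tx}{e_k}\Gamma\Psi_k$. Then the following hold.
\begin{itemize}
\item[(a)] There are $g^u,g^V,g^\theta\in L^2(0,1;\C^3)$ such that
\[
KPX=\int_0^1\big(g^uu+g^VV+g^\theta\theta\big)\,\dd y,\qquad X\in\hat\cX .
\]
\item[(b)] $T-I$ is Hilbert--Schmidt, and there is a kernel $\mathsf k\in L^2((0,1)^2;\C^{2\times3})$ such that, for $x=(V,\theta)\in\cX$,
\[
(Tx)(y)=x(y)-\int_0^1\mathsf k(y,\eta)\,(V',V,\theta)^\top(\eta)\,\dd\eta .
\]
\item[(c)] $TP$ is an isomorphism of $\cX_K$ onto $\cX$. It maps $\cZ_K$ onto $\mathcal D(\tS)$ and the closed loop onto $\dot Y=\tS Y$. The closed-loop spectrum consists of the simple eigenvalues $\nu_k$.
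\item[(d)] The closed loop generates an analytic semigroup on $\cX_K$, and $\mathcal E(t)\le Ce^{-2\omega t}\mathcal E(0)$ with
\begin{equation}\label{eq:C}
C=\chi\big(1+\alpha\coth\alpha\,\|K_V\|^2\big)\|R\|^2\|R^{-1}\|^2 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:close}, $K$ is bounded. Each row of $KP$ is thus $\ip\cdot\varphi$ for some $\varphi=(\varphi_1,\varphi_2)\in\cX$. Since $V'=-i\alpha u$, the gains of that row are $-i\alpha\overline{\varphi_1'}$, $\alpha^2\overline{\varphi_1}$ and $w\overline{\varphi_2}$.

(b) The operator $T-I=-T(R-I)$ is Hilbert--Schmidt. The map $J(V,\theta)\coloneqq(V',\alpha V,\sqrt w\,\theta)$ is an isometry into $L^2(0,1)^3$. So $J(T-I)J^*$ has an $L^2$ kernel, and its last two rows, rescaled, give $\mathsf k$.

(c) Define $A_K$ on $P\cZ_K$ by $A_KPX\coloneqq\cL X$. We show that $A_K=R\tS T$, domains included.

Let $Y\in\mathcal D(\tS)$ and $X^n\coloneqq\sum_{k\le n}\ip Y{e_k}\Psi_k$. Then $X^n\in\cZ_K$, because $KP\Psi_k=\Gamma\Psi_k$. Moreover $PX^n\to RY$ and $\cL X^n\to R\tS Y$. The states $X^n+Q_0\cL X^n$ lie in the finite-dimensional space $\cN_0$, on which $P$ is injective, and their projections converge. So they converge in $\cZ$, and then so does $X^n$. The limit lies in $\cZ_K$, which shows that $A_K$ extends $R\tS T$. The latter is onto, so it remains to prove that $A_K$ is injective.

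The map $\Gamma-KP:\cZ\to\C^3$ is onto. Indeed, a row vector $r$ that annihilates its range has $rK=0$ on the dense subspace $\ker\Gamma$. Hence $rK=0$, then $r\Gamma=0$, and so $r=0$. Since $\cL\cZ_K=\cX$, we have $\cZ=\cZ_K+\cN_0$. Therefore $\Gamma-KP$ maps the three-dimensional space $\cN_0$ onto $\C^3$, and so is injective on it. This says that $\cZ_K\cap\cN_0=\{0\}$, that is, $A_K$ is injective.

Finally, $P:\cX_K\to\cX$ has the inverse $x\mapsto x+(K_Vx)(h,0)$, and by \eqref{eq:abstract} it turns the closed loop into $\dot x=A_Kx$.

(d) The semigroup $e^{t\tS}$ is analytic, with norm at most $e^{-\omega t}$, and $PX(t)=Re^{t\tS}TPX(0)$. On $\cX_K$,
\[
\|X\|^2=\|PX\|^2+\alpha\coth\alpha\,|K_VPX|^2 .
\]
Together with \eqref{eq:energy} this gives \eqref{eq:C}.
\end{proof}

\begin{theorem}[The uncoupled target is reached exactly]\label{thm:main}
Let $\Pra,\Ra,\alpha,\omega>0$, and let $q_1,q_2$ satisfy \eqref{eq:shifts}. Then step~2 of Table~\ref{tab:gains} can be carried out and stops after finitely many corrections, with $R$ invertible. Conclusions (a)--(d) of Proposition~\ref{prop:loop} hold, with the target \eqref{eq:target} and the closed-loop spectrum $\{\lambda^S_n-q_1\}\cup\{\lambda^\theta_n-q_2\}$.
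\end{theorem}

\begin{proof}
We have $(\nu_kP-\cL)e_k=-(q_{i(k)}+\cK)e_k$, so the states of step~1 lie in $\cN_{\nu_k}$ by Lemma~\ref{lem:shoot}(i). Since $\Gamma e_k=0$, Lemma~\ref{lem:shoot}(ii) gives
\[
\|P\Psi_k-e_k\|^2+|\Gamma\Psi_k|^2\le C/|\nu_k|
\]
for large $k$. This is summable by Lemma~\ref{lem:S}, so $(\Psi_k)$ is a mode family. The poles are below $-\omega$, and they are distinct by Lemma~\ref{lem:S} and \eqref{eq:shifts}. By Proposition~\ref{prop:exchange}, the operator is invertible after $\dim\ker R$ corrections. Proposition~\ref{prop:loop} now applies.
\end{proof}

\section{Return to physical variables}\label{sec:phys}

For the means we use the classical backstepping result for the heat equation \cite{SK04}. For $a\ge0$, the Volterra map $z\mapsto z-\int_0^y\ell_a(y,\eta)z(\eta)\,\dd\eta$ is an isomorphism of $L^2(0,1)$ and of $H^2(0,1)$. It carries
\[
z_t=z_{yy},\qquad z(0)=0,\qquad z(1)=\int_0^1\ell_a(1,\eta)z\,\dd\eta
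\]
onto $\tilde z_t=\tilde z_{yy}-a\tilde z$ with zero Dirichlet conditions.

\begin{proof}[Proof of Theorem~\ref{thm:phys}]
By Lemma~\ref{lem:S}, $\cA$ is self-adjoint with compact resolvent, and
\[
\cA\le-\min(1,p)(\pi^2+\alpha^2)+\sqrt{p\Ra}.
\]
So $M$ is finite. Complex conjugation turns \eqref{eq:plant} at $\alpha$ into \eqref{eq:plant} at $-\alpha$. Conjugate gains therefore preserve $X_{-m}=\overline{X_m}$ and give real inputs.

Fourier series split the closed loop into orthogonal blocks. The blocks with $|m|>M$ together form a self-adjoint operator bounded above by $-\omega$. It generates an analytic semigroup, whose energy decays with the constant $\chi$. The blocks with $0<|m|\le M$ are covered by Theorem~\ref{thm:main} or Theorem~\ref{thm:KL}.

At $m=0$, incompressibility and the lower wall give $\bar v=0$, so $\bar\theta_t=\bar\theta_{yy}$ and $\bar u_t=p\bar u_{yy}$. By the result just quoted, these blocks are similar to self-adjoint ones with the decay rates $\pi^2+q_0\ge\omega$ and $p\pi^2+q_u\ge\omega$.

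A finite direct sum of analytic semigroups is analytic, and Parseval's identity adds up the energy estimates.
\end{proof}

\section{Conclusions}

The design rests on two properties of the linearized layer. The initial value problem from the lower plate is solvable at every frequency, and its solution operator is $O(|s|^{-1/2})$ along the negative axis. The first property makes the transformation invertible after finitely many corrections, and the second makes it Hilbert--Schmidt close to the identity. Neither involves the relative position of the Stokes and heat eigenvalues.

Table~\ref{tab:gains} may use all three inputs on every mode, whereas the Fredholm stage of \cite{KL} uses $V_c$ on finitely many. As in \cite{KL}, we give no explicit bound on $\|R^{-1}\|$, and the results concern the linearization only.

\appendix[The clusterwise gains]

We now treat the gains of \cite[Tables~I and~II]{KL}, with all modes retained. The clusters, the pre-feedback and the deformation below are the construction of \cite{KL}. By Proposition~\ref{prop:loop}, we only have to show that it produces an invertible mode family. The identity \eqref{eq:E} takes the place of the contour integrals and wall-response estimates of \cite{KL}, and the coefficients of $V_c$ need no estimate. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on the indices or on $n_*$.

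\subsection{Modal form and clusters}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\cA$, with a real orthonormal eigenbasis $X_j=(V_j,\theta_j)$. These eigenvectors are smooth, and $|\lambda_j-\varsigma_j|\le\|\cK\|$ by min--max. Integration by parts gives, for $X\in\cZ$,
\begin{equation}\label{eq:green}
\begin{gathered}
\ip{\cL X}{X_j}=\lambda_j\ip{PX}{X_j}+b_j\cdot\Gamma X,\\
b_j\coloneqq\big(pV_j'''(1),\ i\alpha pV_j''(1),\ -w\theta_j'(1)\big),
\end{gathered}
\end{equation}
where the dot product is bilinear. At the indices with $\lambda_j=\lambda$, the coordinates of $(\lambda P-\cL)X$ are $-b_j\cdot\Gamma X$. Since $\lambda P-\cL$ is onto, the rows $b_j$ belonging to one eigenvalue are linearly independent. This is the Hautus condition.

Fix $0<\epsilon<\epsilon_0\coloneqq\frac\pi2\min(1,\sqrt p)$. Join $k$ to $k+1$ when $\varsigma_k-\varsigma_{k+1}\le\epsilon|\varsigma_k|^{1/2}$. The connected components $G$ are the clusters. For $k\in G$ put
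\[
E_{jk}\coloneqq\ip{e_k}{X_j},\qquad\hat e_k\coloneqq\sum_{j\in G}E_{jk}X_j,
\]
and let $E_G\coloneqq(E_{jk})_{j,k\in G}$.

\begin{lemma}[High clusters behave like uncoupled ones]\label{lem:cluster}
Let $G$ be a cluster of sufficiently large indices, and let $k\in G$.
\begin{itemize}
\item[(i)] $G$ has at most one index from each family. If $\mu_j-\varsigma_j$ and $\mu'_j-\varsigma_j$ are bounded sequences, then $|\mu_j-\mu'_k|\gtrsim|j^2-k^2|$ for all $j\notin G$, the threshold depending on the bounds.
\item[(ii)] $\|e_k-\hat e_k\|\lesssim1/k$ and $\|E_G^{-1}\|\le2$.
\item[(iii)] The last two entries of the rows $b_j$, $j\in G$, form a matrix whose $|G|$ singular values are $\asymp k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:zeta}, the Stokes eigenvalues correspond to the roots of $(\zeta_1'\zeta_2-\zeta_1\zeta_2')(1)=0$. For large $\sigma$ this equation is
\[
\sin\sigma=\frac{2\alpha\sigma(1-\cosh\alpha\cos\sigma)}{(\sigma^2-\alpha^2)\sinh\alpha}.
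\]
The right side and its derivative are $O(1/\sigma)$. So there is exactly one large root near each multiple of $\pi$, at distance $O(1/\sigma)$, and there are no others. It follows that $|\varsigma_k|\asymp k^2$, and that eigenvalues of one family near $\varsigma_k$ are at least $(4\epsilon_0-o(1))|\varsigma_k|^{1/2}$ apart.

Two successive links span at most $(2\epsilon+o(1))|\varsigma_k|^{1/2}$. Any three indices include two of one family, so the first claim follows. The clusters thus have bounded size, and the gap after a cluster ending at $l$ is $\gtrsim l$. Summing the gaps gives $|\varsigma_j-\varsigma_k|\gtrsim|j^2-k^2|\ge k$, which dominates bounded perturbations.

(ii) From $\cA=\cS+\cK$ we get
\begin{equation}\label{eq:E}
(\lambda_j-\varsigma_k)E_{jk}=\ip{\cK e_k}{X_j}\eqqcolon\cK_{jk}.
\end{equation}
Every row and column of $(\cK_{jk})$ has $\ell^2$ norm at most $\|\cK\|$. By (i), $\sum_{j\notin G}E_{jk}^2\lesssim k^{-2}$. The columns of $(E_{jk})$ are orthonormal, so $E_G^\top E_G=I+O(k^{-2})$.

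(iii) The map $\mathsf b(V,\theta)\coloneqq(i\alpha pV''(1),-w\theta'(1))$ is continuous in the graph norm of $\cS$, which is equivalent to the norm of $H^3\times H^2$. We claim that $|\mathsf b(e_l)|\asymp l$ for large $l$. For the sine modes this is immediate. A Stokes mode is a multiple of $\zeta=\zeta_1-\zeta_2\,\zeta_1(1)/\zeta_2(1)$, which has $H^1$ norm $\asymp\sigma$ and $\zeta''(1)=\sigma^2\cos\sigma+O(\sigma)$, with $|\cos\sigma|\to1$. This proves the claim.

For $j\in G$, expand $\mathsf b(X_j)=\sum_lE_{jl}\mathsf b(e_l)$. By (i) and \eqref{eq:E}, the terms with $l\notin G$ contribute
\[
\lesssim\sum_{l\ne j}\frac{|\cK_{jl}|}{|j-l|}\lesssim1 .
\]
The matrix in (iii) is therefore $E_GD+O(1)$, where $D$ has the rows $\mathsf b(e_l)$, $l\in G$. These rows have lengths $\asymp k$. They are orthogonal, since they come from different families. Now apply (ii).
\end{proof}

\subsection{The construction}

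As in \cite{KL}, assume \eqref{eq:shifts} and also $\nu_k\notin\sigma(\cA)$ for all $k$. Together these conditions exclude countably many lines in the $(q_1,q_2)$ plane. Let $d$ be the last index of a cluster, and let $n_*>d$ be the first index of a cluster. Take $d$ large enough that, by Lemma~\ref{lem:cluster}(i), $\lambda_j=\lambda_k$ with $k>d$ forces $j$ and $k$ into one cluster.

\emph{Low indices, $k\le d$.} Let $B$ be the matrix with rows $b_j$, and let $B_L$ consist of its first $d$ rows. The pair $(\diag(\lambda_j)_{j\le d},B_L)$ satisfies the Hautus condition. By the pole placement theorem \cite{Wonham}, some $K_L$ gives $\diag(\lambda_j)_{j\le d}+B_LK_L$ the eigenvalues $\nu_1,\dots,\nu_d$. Let $x^{1},\dots,x^{d}$ be its eigenvectors, and put
\[
\kappa x\coloneqq K_L(\ip x{X_j})_{j\le d},\qquad\Gamma'\coloneqq\Gamma-\kappa P .
\]
As $\nu_k\notin\sigma(\cA)$, the map $\Gamma:\cN_{\nu_k}\to\C^3$ is injective, hence bijective. Let $\Psi_k\in\cN_{\nu_k}$ have $\Gamma\Psi_k=K_Lx^k$. By \eqref{eq:green}, the first $d$ coordinates of $P\Psi_k$ form the vector $x^k$, so $\Gamma'\Psi_k=0$.

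Put $(X'_j,\lambda'_j)\coloneqq(P\Psi_j,\nu_j)$ for $j\le d$ and $(X'_j,\lambda'_j)\coloneqq(X_j,\lambda_j)$ for $j>d$. The matrix $W_{ij}\coloneqq\ip{X'_j}{X_i}$ is block triangular, with the diagonal blocks $[x^1\cdots x^d]$ and $I$. So it is invertible, and $(X'_j)$ is a Riesz basis. Let $\beta_j$ be the rows of $W^{-1}B$. Since the columns of $W$ are in $\ell^2$,
\begin{equation}\label{eq:beta}
\beta_j=b_j-\sum_{r\le d}W_{jr}\beta_r=b_j+O(1),\qquad j>d .
\end{equation}
Column by column, $(\diag(\lambda_j)+B\kappa)W=W\diag(\lambda'_j)$. So, with primes denoting coordinates in $(X'_j)$, \eqref{eq:green} becomes
\[
(\cL X)'_j=\lambda'_j(PX)'_j+\beta_j\cdot\Gamma'X .
\]
As before, the rows $\beta_j$ belonging to one eigenvalue are independent. Also, for $s\notin\{\lambda'_j\}$ and $c\in\C^3$, exactly one $N_s(c)\in\cN_s$ has $\Gamma'N_s(c)=c$, and
\begin{equation}\label{eq:N}
PN_s(c)=\sum_j\frac{\beta_j\cdot c}{s-\lambda'_j}\,X'_j .
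\end{equation}
The coefficients are square-summable at one $s$, hence locally uniformly in $s$. So \eqref{eq:N} is meromorphic in $s$.

\emph{Middle indices, $d<k<n_*$.} Choose a permutation $\rho$ of each cluster. Choose $\hat c_k\in\C^3$ so that, for each eigenvalue $\lambda$ with middle indices, the square matrix $(\beta_j\cdot\hat c_k)$ over $\lambda_j=\lambda_{\rho(k)}=\lambda$ is invertible. Such vectors exist by the independence just noted. For a parameter $\xi$ put
\begin{align*}
\nu_k(\xi)&\coloneqq\lambda_{\rho(k)}+\xi(\nu_k-\lambda_{\rho(k)}),\\
\Psi_k&\coloneqq(\nu_k(\xi)-\lambda_{\rho(k)})\,N_{\nu_k(\xi)}(\hat c_k).
\end{align*}
At all other indices $\nu_k(\xi)\coloneqq\nu_k$.

\emph{Tail indices, $k\in G$, $k\ge n_*$.} Let $\mathbb B_G$ consist of the last two entries of the rows $\beta_j$, $j\in G$, and let $\mathbb B_G^+$ be its minimum-norm right inverse. Put
\[
c_k\coloneqq\Big(0,\ \mathbb B_G^+\big((\nu_k-\lambda_j)E_{jk}\big)_{j\in G}\Big),\qquad\Psi_k\coloneqq N_{\nu_k}(c_k).
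\]

Let $R_\xi e_k\coloneqq P\Psi_k$. The gain of \cite{KL} is $K=\kappa+F$, where $F$ is determined by $FP\Psi_k=\Gamma'\Psi_k$. Thus $KP\Psi_k=\Gamma\Psi_k$, and $K$ is the gain of Proposition~\ref{prop:loop}.

\subsection{The theorem for these gains}

\begin{theorem}[The clusterwise gains reach the target up to a small displacement]\label{thm:KL}
Let $\Pra,\Ra,\alpha,\omega>0$, and take $\epsilon$, the shifts, $d$ and $K_L$ as above. For every sufficiently large $n_*$ the construction is well defined. For every admissible choice of $\rho$ and $\hat c_k$, there is $\delta>0$ such that $R_\xi$ is invertible for $1<\xi<1+\delta$. For these $\xi$, and for $\xi=1$ if $R_1$ is invertible, conclusions (a)--(d) of Proposition~\ref{prop:loop} hold with the poles $\nu_k(\xi)$. Only finitely many of these poles differ from $\nu_k$, each by $O(\xi-1)$.
\end{theorem}

\begin{proof}
\emph{The states form a mode family.} By Lemma~\ref{lem:cluster}(iii) and \eqref{eq:beta}, the last two entries of $\beta_j$ are $O(j)$. For the same reason, on high clusters $\mathbb B_G^+$ exists and has norm $\lesssim1/k$. By \eqref{eq:E}, $(\nu_k-\lambda_j)E_{jk}=-q_{i(k)}E_{jk}-\cK_{jk}$ is bounded. Hence $|c_k|\lesssim1/k$ in the tail.

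By the choice of $c_k$, the terms with $j\in G$ in \eqref{eq:N} add up to $\hat e_k$. Lemma~\ref{lem:cluster}(i) bounds the others:
\begin{equation}\label{eq:tail}
\|P\Psi_k-\hat e_k\|^2\lesssim|c_k|^2\sum_{j\ne k}\frac{j^2}{(j^2-k^2)^2}\lesssim\frac1{k^2},
\end{equation}
because each term of the sum is at most $(j-k)^{-2}$. Since $\kappa\hat e_k=0$, also
\[
\Gamma\Psi_k=c_k+\kappa(P\Psi_k-\hat e_k)=O(1/k).
\]
With Lemma~\ref{lem:cluster}(ii), this proves \eqref{eq:close}.

\emph{$R_0$ is invertible.} Let $U$ map $e_k$ to $X'_k$ for $k<n_*$ and to $\hat e_k$ for $k\ge n_*$. In the bases $(e_k)$ and $(X'_j)$ it is block diagonal, with blocks $1$ and $E_G$. So $\|U^{-1}\|\le2\|W^{-1}\|$, whatever $n_*$ is. By \eqref{eq:tail}, replacing its tail columns by $P\Psi_k$ changes $U$ by $O(n_*^{-1/2})$ in Hilbert--Schmidt norm. The result is invertible for large $n_*$.

By \eqref{eq:N}, the middle columns of $R_\xi$ are regular at $\xi=0$, with the values
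\[
\sum_{j:\,\lambda_j=\lambda_{\rho(k)}}(\beta_j\cdot\hat c_k)X_j .
\]
These are an invertible recombination of the middle $X_j$. So $R_0$ is invertible.

\emph{$R_\xi$ is invertible near $1$.} The operator $R_0^{-1}R_\xi$ fixes every $e_k$ except the middle ones. It is therefore invertible exactly when the finite determinant
\[
\det\big(\ip{R_0^{-1}R_\xi e_k}{e_l}\big)_{d<k,l<n_*}
\]
is nonzero. This determinant is meromorphic in $\xi\in\C$ and equals $1$ at $\xi=0$. So it has no zero or pole in a punctured neighborhood of $1$. For real $\xi$ close to $1$, the poles $\nu_k(\xi)$ remain distinct and below $-\omega$, and the middle ones avoid $\{\lambda'_j\}$. Proposition~\ref{prop:loop} completes the proof.
\end{proof}

\end{document}
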